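# Kernel interpolation in mixed Sobolev spaces is stable from dimension three on

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel matrices at $n$ random points for kernels whose RKHS is a Sobolev space of dominating mixed smoothness, such as the $\ell^1$ Laplace kernel. In every fixed dimension $d\ge3$ we show that all $n$ eigenvalues, including the smallest, agree up to constants with the rescaled Mercer eigenvalues. This holds for bandwidths down to $n^{-\beta}$ for any $\beta<(d-2)/(d(d-1))$, and the exponent is sharp. In this range the $L^2$ norm of the interpolant is comparable to the empirical norm of the labels for all label vectors simultaneously, and interpolation attains the optimal worst-case error without a logarithmic loss.

**Keywords:** Kernel interpolation, random kernel matrices, smallest eigenvalue, mixed smoothness

## 1. Introduction

Minimum norm interpolation of noisy data is typically inconsistent in fixed dimension. This was shown for the Laplace kernel by Rakhlin and Zhai (2019) and for the Sobolev spaces $H^s$ with $d/2<s<3d/4$ by Buchholz (2022). Later work covers more kernels and spaces (Beaglehole et al., 2023; Haas et al., 2023; Karhadkar et al., 2026).

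Buchholz bounds the whole spectrum of the kernel matrix from below, for all bandwidths at once. His bound (Theorem 12 there) deteriorates towards the bottom of the spectrum, which causes his restriction on $s$. Some deterioration is unavoidable. Two of the $n$ points lie at distance about $n^{-2/d}$, so the matrix of $e^{-|x-y|}$ has an eigenvalue of at most this order, whereas the Mercer spectrum suggests $n^{-1/d}$.

We ask whether random points in fixed dimension always produce such exceptional eigenvalues, and how this depends on the bandwidth. For $d\ge3$ they disappear when the Euclidean distance in the Laplace kernel is replaced by the $\ell^1$ distance, and more generally when $H^s$ is replaced by its mixed version. They reappear at a critical bandwidth much larger than the spacing $n^{-1/d}$.

Known relative eigenvalue bounds stop short of the bottom of the spectrum. Barzilai and Shamir (2024) obtain a lower bound of the Mercer order for the $i$-th eigenvalue when $i\log i\lesssim n$. Sharp formulas for the risk rely on a Gaussian ansatz (Mallinar et al., 2022) or on concentration assumptions for the features (Misiakiewicz and Saeed, 2024), and they concern random noise.

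The same logarithm, familiar from Rudelson (1999), appears in approximation theory. For mixed smoothness $s$, Krieg and Ullrich (2021) obtain the worst-case error $n^{-s}(\log n)^{sd}$ from i.i.d. points. Dolbeault et al. (2023) reach the optimal order $n^{-s}(\log n)^{s(d-1)}$ by selecting a subsample through the solution of the Kadison–Singer problem. For $L^2$ approximation in isotropic $H^s$, i.i.d. points really do lose a logarithm (Krieg and Sonnleitner, 2024).

Our contributions, for $d\ge3$ and every mixed smoothness $s>1/2$, are the following.

- We determine every eigenvalue of the kernel matrix up to constants and find the bandwidth exponent at which this description breaks down.
- We show that interpolation preserves the size of every label perturbation up to constants, including perturbations chosen after seeing the inputs.
- We show that the unmodified i.i.d. sample attains the optimal worst-case error.

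## 2. Setting and main result

### 2.1. Setting

Let $w(\xi)=\prod_{l=1}^d(1+|\xi_l|)$. We write $a\asymp b$ if $ca\le b\le Ca$.

**Assumption 1** *The kernel $k$ is real and translation invariant, and $\hat k\asymp w^{-2s}$ for some $s>1/2$.*

This covers products of univariate Matérn kernels. The kernel $e^{-\|x-y\|_1}$ corresponds to $s=1$.

**Assumption 2** *The points $X=(x_1,\dots,x_n)$ are i.i.d. on $\Omega=(0,1)^d$ with a density $0<c_\rho\le\rho\le C_\rho$.*

For a bandwidth $\gamma\le1$ put $k_\gamma=\gamma^{-d}k(\cdot/\gamma)$. Its RKHS $\mathcal H_\gamma$ has the norm
$$\|f\|_\gamma^2=(2\pi)^{-d}\int\frac{|\hat f(\xi)|^2}{\hat k(\gamma\xi)}\,d\xi .$$
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $k_\gamma(X,X)$, and let $\lambda_1\ge\lambda_2\ge\dots$ be those of the integral operator of $k_\gamma$ on $L^2(\rho)$. The minimum norm interpolant of $y\in\mathbb R^n$ is denoted by $I_\gamma y$. It satisfies
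$$\|I_\gamma y\|_\gamma^2=y^\top k_\gamma(X,X)^{-1}y\le|y|^2/\mu_n. \tag{1}$$
We write $\|y\|_n^2=|y|^2/n$ and $\|f\|_n=\|f(X)\|_n$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. Finally, set
$$m=n\gamma^d,\qquad \tau=\Big(\frac{(\log m)^{d-1}}{m}\Big)^{2s},\qquad \beta_*=\frac{d-2}{d(d-1)}.$$
Lemma 13 shows that $\tau\asymp\lambda_n$. Constants $c,C>0$ may depend on $d$, $s$, the exponent $\beta$ below and the constants in the assumptions. Throughout, $n$ is sufficiently large.

### 2.2. Main results

**Theorem 1** *Let $d\ge3$ and $0\le\beta<\beta_*$. With probability at least $1-Cn^{-c}$,*
$$c\,n\lambda_i\le\mu_i\le C\,n\lambda_i\qquad\text{for all }1\le i\le n\text{ and all }\gamma\in[n^{-\beta},1].$$

**Theorem 2** *Under the same conditions, with probability at least $1-Cn^{-c}$, all $\gamma\in[n^{-\beta},1]$, $y\in\mathbb R^n$ and $f\in\mathcal H_\gamma$ satisfy*
$$c\|y\|_n\le\|I_\gamma y\|_\rho\le C\|y\|_n,\qquad \|f-I_\gamma f(X)\|_\rho\le C\sqrt\tau\,\|f\|_\gamma .$$

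Any method based on $n$ linear measurements has worst-case error at least $\sqrt{\lambda_{n+1}}\asymp\sqrt\tau$ on the unit ball of $\mathcal H_\gamma$, so the last bound is optimal. The range of bandwidths is also sharp.

**Theorem 3** *Let $d\ge3$ and $\gamma=n^{-\beta}$ with $\beta_*<\beta<1/d$. With probability tending to one, $\mu_n\le n^{-c}\,n\lambda_n$.*

By linearity, Theorem 2 describes the error for arbitrary noise.

**Corollary 4** *On the event of Theorem 2, for all $f^*\in\mathcal H_\gamma$ and $\varepsilon\in\mathbb R^n$, the interpolant $f_\gamma$ of $f^*(X)+\varepsilon$ satisfies*
$$c\|\varepsilon\|_n-C\sqrt\tau\|f^*\|_\gamma\le\|f_\gamma-f^*\|_\rho\le C\|\varepsilon\|_n+C\sqrt\tau\|f^*\|_\gamma .$$

**Remark 5** Theorem 1 is false for $d=2$. Take $\gamma=1$ and $s<3/2$, so that $k(0)-k(z)\le C|z|^{2s-1}$. The closest pair is at distance $O_{\mathbb P}(1/n)$, hence $\mu_n=O_{\mathbb P}(n^{1-2s})$. On the other hand, $n\lambda_n\asymp n^{1-2s}(\log n)^{2s}$.

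### 2.3. Proof overview

The theorems follow from two propositions. The first compares the empirical and population norms.

**Proposition 6** *Let $d\ge3$ and $0\le\beta<1/d$. With probability $1-O(1/n)$, all $\gamma\in[n^{-\beta},1]$, $f\in\mathcal H_\gamma$ and $\eta>0$ satisfy*
$$\|f\|_n^2\le C_\eta\|f\|_\rho^2+\eta\tau\|f\|_\gamma^2, \tag{2}$$
$$\|f\|_\rho^2\le C\|f\|_n^2+C\tau\|f\|_\gamma^2. \tag{3}$$

**Proposition 7** *Let $d\ge3$ and $0\le\beta<\beta_*$. With probability at least $1-Cn^{-c}$, we have $\mu_n\ge cn\tau$ for all $\gamma\in[n^{-\beta},1]$.*

At a given volume, a mixed Sobolev space sees boxes of about $(\log m)^{d-1}$ different shapes. All parts of the proof use this.

**Radial basis function arguments.** We bound $k$ from below by an average of bumps over these shapes.

**Geometric arguments.** We control how often points share boxes, both around a single point and within connected configurations.

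**Spectral arguments.** A trace moment of order $\log m$ gives norm equivalence on hyperbolic crosses with constant oversampling.

**Functional analytic arguments.** Summing over levels gives Proposition 6. Applying it to a larger sample and restricting at random gives Proposition 7.

**Relation to Buchholz (2022).** From that paper we take the use of a Fourier minorant, which goes back to Schaback (1995), and the treatment of all bandwidths through a dyadic grid. There, points are deleted until the minorant matrix is diagonal. Here no point can be deleted. Each box contains about $(\log m)^{d-1}$ points, so cancellation between the off-diagonal entries is essential.

## 3. Proof

### 3.1. The radial basis function part

For real $J\ge1$ and $z\in[-1,1]^d$ let
$$\alpha_l(z)=\min\{J,\log_2(1/|z_l|)\},\qquad E(z)=\Big(\sum_l\alpha_l(z)-J\Big)_+ .$$
Set $E=0$ outside $[-1,1]^d$.

**Lemma 8** *For $\eta\in(0,1)$ there is a positive definite function $g$ with $g(0)=1$ and*
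$$0\le\hat g(\xi)\le\frac{C_\eta}{2^JJ^{d-1}\big(1+4^{-sJ}w(\xi)^{2s}\big)}, \tag{4}$$
$$|g(z)|\le\min\Big\{C_\eta\Big(\frac{E(z)}J\Big)^{d-1},\ \frac{E(z)}{(d-1)(1-\eta)J}\Big\}. \tag{5}$$

The factor $d-1$ in the last denominator produces $\beta_*$. To obtain it, we average over shapes near the edges of the simplex of all shapes. The proof is in Section C.1.

### 3.2. The geometric part

**Lemma 9** *Let $z_1,\dots,z_N$ be i.i.d. with density at most $C2^JJ^{d-1}/N$, and let $\eta\in(0,1)$. With probability at least $1-C_\eta N^{-\eta}$, every $a$ satisfies*
$$\sum_{b\ne a}E(z_a-z_b)\,\mathbf 1\{E(z_a-z_b)\ge J^{1/4}\}\le\frac{1+\eta}{1-\eta}\log_2N .$$

**Proof** We have $E\le(d-1)J$. For $t>0$, the set $\{E\ge t\}$ has volume at most $CJ^{d-1}2^{-J-t}$. Thus, given $z_a$, the probability that $E(z_a-z_b)\ge t$ is at most $CJ^{2d-2}2^{-t}/N$. If $Z_a$ denotes the sum, conditional independence gives
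$$\mathbb E\,2^{(1-\eta)Z_a}\le\exp\big(C_\eta J^{2d-2}2^{-\eta J^{1/4}}\big)\le C_\eta' .$$
Markov's inequality and a union bound finish the proof. ∎

We also need a dyadic version of $E$. Let $J\ge2$ be an integer and $Q=[0,1)^d$. A dyadic box has *shape* $j\in\mathbb N_0^d$ if its sides have lengths $2^{-j_l}$, and we write $|j|=\sum_lj_l$.

For $x,y\in Q$, let $h_l(x,y)$ be the number of common leading binary digits of their $l$-th coordinates, capped at $J$. Call $x$ and $y$ *adjacent*, written $x\sim y$, if $|h(x,y)|\ge J$. Equivalently, they share a dyadic box of volume $2^{-J}$. Define
$$D(x,y)=(|h(x,y)|-J)_+,\qquad A=(1+D)^{d-1}\mathbf 1_{x\sim y},\qquad \omega=2^{D/10}\mathbf 1_{x\sim y}.$$
For a configuration $z_1,\dots,z_v\in Q$ put
$$A_a=\sum_{b\ne a}A(z_a,z_b),\qquad R=\max_a\sum_{b\ne a}D(z_a,z_b).$$

We will integrate $\prod_aA_a^2$ one point at a time. This requires an ordering in which the earlier points account for most of the product, and which can be described with $O(v)$ bits.

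A *marked tree* is a rooted plane tree with a mark $\kappa(a)\in\{1,2,\dots\}$ at each vertex. It determines an order $\prec$ as follows. List the root first. Then repeatedly list the vertex of largest mark among the unlisted children of listed vertices. Break ties by the order of the parents, and then by the plane order. The parent of $a$ is denoted by $\bar a$.

**Lemma 10** *Suppose $v\ge2$ and the adjacency graph of $z_1,\dots,z_v$ is connected. For every vertex $o$ there is a marked spanning tree rooted at $o$ such that*
$$\prod_aA_a\le C^ve^{-\sum_a\kappa(a)}\prod_{a\ne o}\Big(\omega(z_{\bar a},z_a)\sum_{b\prec a}\omega(z_b,z_a)\Big).$$

**Lemma 11** *Let $d\ge3$ and $2\le v\le J$, and let $\mathcal C_v\subset Q^v$ be the set of connected configurations. Then*
$$\frac1{v!}\int_{\mathcal C_v}(1+R/J)^J\prod_aA_a^2\,dz\le e^{CJ}\big(2^{-J}J^{d-1}\big)^{v-1}.$$

Both lemmas are proved in Section C.2.

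### 3.3. The spectral part

Fix an integer $p>s$. Let $P_j$ be the orthogonal projection onto the functions that are polynomials of coordinate degree less than $p$ on each dyadic box of shape $j$. Let $V_J\subset L^2(Q)$ be the sum of the ranges of the $P_j$ with $|j|\le J+d-1$. Write $M_J$ for its dimension, $S_J$ for the projection onto it, and $\Phi_J$ for the kernel of $S_J$. Appendix B shows that
$$\Phi_J(x,x)\asymp M_J\asymp2^JJ^{d-1},\qquad|\Phi_J(x,y)|\le C2^JA(x,y). \tag{6}$$
As in Cohen and Migliorati (2017), we weight by the diagonal of this kernel.

**Proposition 12** *Let $d\ge3$, $J\ge2$, $t\ge1$ and $K>0$. Let $\Pi$ be a Poisson process on $Q$ with intensity $t\Phi_J(x,x)\,dx$. With probability at least $1-2^{-KJ}$, all $f\in V_J$ satisfy*
$$\Big|\sum_{x\in\Pi}\frac{f(x)^2}{\Phi_J(x,x)}-t\|f\|_2^2\Big|\le C_K\sqrt t\,\|f\|_2^2 .$$

**Proof** Put $\nu(dx)=\Phi_J(x,x)\,dx$ and $\varphi_x=\Phi_J(\cdot,x)/\sqrt{\Phi_J(x,x)}$. The kernel $G(x,y)=\langle\varphi_x,\varphi_y\rangle$ satisfies
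$$G(x,x)=1,\qquad\int G(x,y)G(y,z)\,\nu(dy)=G(x,z),\qquad|G|\le CA/L, \tag{7}$$
where $L=J^{d-1}$. The operator $H=\sum_{x\in\Pi}\varphi_x\otimes\varphi_x$ on $V_J$ has mean $t\,\mathrm{Id}$. Let $q\in\{J-1,J\}$ be even. By Markov's inequality it suffices to prove
$$\mathbb E\operatorname{Tr}(H-t)^q\le e^{CJ}t^{q/2}. \tag{8}$$

View a partition $\sigma$ of $\mathbb Z/q\mathbb Z$ as a cyclic word with one letter for each block. The moment formula for centered Poisson integrals gives
$$\mathbb E\operatorname{Tr}(H-t)^q=\sum_\sigma t^{|\sigma|}T(\sigma),\qquad T(\sigma)=\int\prod_iG(z_{\sigma(i)},z_{\sigma(i+1)})\,d\nu^{\otimes|\sigma|}.$$
The sum runs over partitions without singletons, so $|\sigma|\le q/2$.

We first reduce the words, as is done for random Vandermonde matrices (Ryan and Debbah, 2009). In a word of length at least two, call a position *deletable* if its letter equals the next letter or occurs nowhere else. By (7), deleting such a position preserves $T$. Repeated deletion ends in a word of length one, for which $T=M_J$, or in a *reduced* word. In a reduced word each letter occurs at least twice and neighbouring letters differ. Section C.3 gives a deletion rule under which each final word arises from at most $C^q$ partitions.

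Consider the reduced words with length $e\le q$ and $v$ letters. Labelling the letters by $1,\dots,v$ counts each of them $v!$ times. For fixed $z\in Q^v$, a labelled word contributes only if $z\in\mathcal C_v$. In that case write
$$\frac{A(z_a,z_b)}L=\frac{A_a}L\cdot\frac{A(z_a,z_b)}{A_a}\qquad(a\ne b).$$
The second factors are transition probabilities, so their products sum to at most $v$ over all words. Since $D\le(d-1)J$, we have $A_a/L\le C(1+R/J)$. As every letter occurs at least twice, (6), (7) and Lemma 11 yield
$$\sum_{\sigma\text{ reduced}}|T(\sigma)|\le\frac{C^JM_J^v}{L^{2v}\,v!}\int_{\mathcal C_v}(1+R/J)^J\prod_aA_a^2\,dz\le e^{CJ}\frac{M_J^v(2^{-J}L)^{v-1}}{L^{2v}}\le e^{C'J}.$$
Summing over $e$ and $v$ proves (8). ∎

### 3.4. The functional analytic part

**Lemma 13** *Let $d\ge2$, $\beta<1/d$ and $\gamma\in[n^{-\beta},1]$. Then $c\tau\le\lambda_{n+1}\le\lambda_n\le C\tau$.*

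This is classical for $\gamma=1$. A proof with the dependence on $\gamma$ is in Section C.4.

Changing $\gamma$ by a factor of at most two changes $\hat k(\gamma\,\cdot)$ and $\tau$ by bounded factors. It therefore suffices to prove Propositions 6 and 7 for the $O(\log n)$ dyadic bandwidths in the given range.

**Proof of Proposition 6** Rescale space by $1/\gamma$. The domain becomes a union $U$ of $\gamma^{-d}$ unit cubes, the points become $z_i=x_i/\gamma$, and the kernel has bandwidth one. Write $\|\cdot\|_{\mathcal H}$ for its RKHS norm. We use $V_J$ and $S_J$ on each cube separately.

Let $J_0$ be the largest integer with $M_{J_0}\le m$. Then $M_{J_0}\asymp m$, $4^{-sJ_0}\asymp\tau$ and $J_0\ge c\log n$. With probability $1-2e^{-cn}$, the sample contains a Poisson process of intensity $c_\rho m/2$ on $U$ and is contained in one of intensity $2C_\rho m$.

Enlarge the second process and apply Proposition 12 with $t=1+Cm/M_J$. For every $J\ge J_0/2$ this gives
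$$\sum_iu(z_i)^2\le C(m+M_J)\|u\|_{L^2(U)}^2\qquad(u\in V_J). \tag{9}$$
Next let $J_1=J_0-C_1$, with $C_1$ a sufficiently large integer. Thin the first process and take $t=cm/M_{J_1}\ge\max(1,4C_K^2)$. This gives
$$\sum_iu(z_i)^2\ge cm\|u\|_{L^2(U)}^2\qquad(u\in V_{J_1}). \tag{10}$$
For $K$ large, the total failure probability over all levels, cubes and dyadic bandwidths is $O(1/n)$.

Expand $f-S_Jf=\sum_{J'>J}(S_{J'}-S_{J'-1})f$. By (14) in Appendix B, the term of level $J'$ has $L^2$ norm at most $C2^{-sJ'}\|f\|_{\mathcal H}$. Apply (9) to each term. Since $2s>1$, the resulting series converges and
$$\sum_i(f-S_Jf)(z_i)^2\le C(m+M_J)4^{-sJ}\|f\|_{\mathcal H}^2 . \tag{11}$$

For $J=J_0+r$, the coefficient in (11) is at most $C(1+r)^{d-1}2^{(1-2s)r}m\tau$. Choosing $r$ large in terms of $\eta$ and applying (9) to $S_Jf$ proves (2) after undoing the rescaling. For (3), apply (10) to $S_{J_1}f$, and use (11) together with $\|f-S_{J_1}f\|_2^2\le C\tau\|f\|_{\mathcal H}^2$. ∎

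**Proof of Proposition 7** The condition $\beta<\beta_*$ means $(d-1)(1-d\beta)>1$. Fix $\eta>0$ so small that
$$\frac{1+\eta}{(1-\eta)^2(d-1)(1-d\beta)}<1-2\eta. \tag{12}$$
Let $\delta\in(0,1)$ be a constant chosen below. Draw $N=\lceil2n/\delta\rceil$ points from $\rho$ and rescale them by $1/\gamma$ to obtain $Z=(z_1,\dots,z_N)$. Put $m'=N\gamma^d$, define $J$ by $2^J=m'/(\log m')^{d-1}$, and take $g$ from Lemma 8.

By (4), the squared RKHS norm of $g$ dominates $cm'(\|f\|_2^2+4^{-sJ}\|f\|_{\mathcal H}^2)$. Thus (2), applied to the larger sample, gives $\|g(Z,Z)\|\le C_0$. The constant $C_0$ does not depend on $\delta$.

Write $g(Z,Z)=\mathrm{Id}+B+W$, where $B$ contains the off-diagonal entries with $E(z_a-z_b)\ge J^{1/4}$. We have $J\ge(1-d\beta-o(1))\log_2N$. By (5), Lemma 9 and (12), every absolute row sum of the symmetric matrix $B$ is at most $1-2\eta$. Hence $\|B\|\le1-2\eta$ and $\|W\|\le C_0+2$. By (5) and $d\ge3$, the entries of $W$ are $O(J^{-3/2})$.

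We can therefore apply Theorem 14 to $W/(C_0+2)$. It provides $\delta$ such that retaining each point independently with probability $\delta$ leaves a submatrix of $W$ of norm at most $\eta$. With probability $1-e^{-cn}$ at least $n$ points are retained. The first $n$ of them have the law of $X/\gamma$. Consequently, with probability $1-O(n^{-\eta})$,
$$g(X/\gamma,X/\gamma)\succeq\eta\,\mathrm{Id}.$$
Finally, (4) gives $\hat k\ge cm'4^{-sJ}\hat g\ge c'm\tau\hat g$. Hence
$$k_\gamma(X,X)=\gamma^{-d}k(X/\gamma,X/\gamma)\succeq c'\eta\,n\tau\,\mathrm{Id}.$$
A union bound over the dyadic bandwidths completes the proof. ∎

**Proof of Theorems 1 and 2** The numbers $\mu_i/n$ and $\lambda_i$ are the eigenvalues of the forms $\|f\|_n^2$ and $\|f\|_\rho^2$ on $\mathcal H_\gamma$. Proposition 6 and the min-max principle give
$$\mu_i/n\le C(\lambda_i+\tau),\qquad\lambda_i\le C(\mu_i/n+\tau).$$
For $i\le n$, Lemma 13 and Proposition 7 absorb the terms $\tau$. This proves Theorem 1.

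For $f=I_\gamma y$, (1) and Proposition 7 give $\tau\|f\|_\gamma^2\le C\|y\|_n^2$. The upper bound on $\|f\|_\rho$ now follows from (3), and the lower bound from (2) with $\eta$ small. For general $f\in\mathcal H_\gamma$, the function $f-I_\gamma f(X)$ vanishes on $X$ and has norm at most $\|f\|_\gamma$. So (3) gives the last claim. ∎

**Proof of Theorem 3** By the birthday problem, with probability tending to one there are distinct points $x_a,x_b\in[1/4,3/4]^d$ at distance at most $r=n^{-2/d}\log n$. Let $f$ interpolate the $a$-th unit vector. Put $F=\zeta f$, where $\zeta\in C_c^\infty(\Omega)$ equals one on $[1/4,3/4]^d$.

Since $w(\gamma\xi)\le w(\gamma\xi')w(\xi-\xi')$, multiplication by $\zeta$ is bounded on $\mathcal H_\gamma$ uniformly in $\gamma\le1$. Thus (1) and (3) give
$$\|F\|_2^2+\tau\|F\|_\gamma^2\le C(1/n+\tau/\mu_n).$$
Let $\theta=\min(s-1/2,1)$. Then $|e^{i\xi\cdot x_a}-e^{i\xi\cdot x_b}|^2\le C(r/\gamma)^\theta w(\gamma\xi)^\theta$. The set $\{w\le T\}$ has volume of order $T(\log T)^{d-1}$ for $T\ge2$. Therefore
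$$\int\frac{|e^{i\xi\cdot x_a}-e^{i\xi\cdot x_b}|^2}{1+\tau w(\gamma\xi)^{2s}}\,d\xi\le Cn\,(rm/\gamma)^\theta .$$
Fourier inversion and Cauchy–Schwarz yield
$$1=|F(x_a)-F(x_b)|^2\le C(rm/\gamma)^\theta(1+n\tau/\mu_n).$$
Since $rm/\gamma=n^{-(d-1)(\beta-\beta_*)}\log n$ and $\tau\asymp\lambda_n$, the claim follows. ∎

## 4. Conclusion

For mixed Sobolev kernels in dimension $d\ge3$, a random sample produces no exceptional eigenvalues when the bandwidth exponent is below $\beta_*$. Interpolation is then optimal for exact data and reproduces the size of arbitrary noise up to constants. Our constants depend on the dimension and are not optimized. We leave open the critical exponent $\beta=\beta_*$, and whether Proposition 6 holds for $d=2$, where Theorem 1 fails.

## Appendix A. Concentration inequalities

We use the random restriction theorem of Bourgain and Tzafriri (1991). The form below follows from the moment bound of Tropp (2008) and Markov's inequality.

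**Theorem 14** *For every $\eta>0$ there are $\delta\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $W$ be an $N\times N$ matrix with $\|W\|\le1$ and $|W_{ab}|\le(\log N)^{-5/4}$ for all $a,b$. Retain each index independently with probability $\delta$. With probability at least $1-1/N$, the resulting principal submatrix has norm at most $\eta$.*

## Appendix B. Functional analytic tools

In one dimension put $\Delta_j=P_j-P_{j-1}$, with $P_{-1}=0$. For a shape $j$, let $\Delta_j$ be the tensor product of these projections. Then $S_J=\sum_{|j|\le J+d-1}\Delta_j$.

**The diagonal.** In one dimension, the kernel section $P_1(\cdot,x)$ is nonzero and vanishes on half of the interval. So it is not a polynomial, and $\Delta_1(x,x)>0$. This also holds for the one-sided limits at the endpoints of the two halves. Compactness and scaling give $\Delta_j(x,x)\asymp2^j$ for $j\ge1$, and $\Delta_0(x,x)\asymp1$ is clear. Taking products and summing proves the first part of (6).

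**Off-diagonal values.** Smolyak's combination formula (Wasilkowski and Woźniakowski, 1995) states
$$S_J=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}i\sum_{|j|=J+d-1-i}P_j. \tag{13}$$
The kernel of $P_j$ is $O(2^{|j|})$ and vanishes unless its arguments $x,y$ share a box of shape $j$. Every contributing $j$ in (13) dominates a shape $j'\le h(x,y)$ with $|j'|=J$, and each $j'$ is dominated by $O(1)$ such $j$. There are at most $A(x,y)$ shapes $j'$. This proves the second part of (6).

**Approximation.** Whitney's estimate and the identity $H^s=B^s_{2,2}$ give $\sum_j4^{sj}\|\Delta_jf\|_2^2\le C\|f\|_{H^s(\mathbb R)}^2$ for $p>s$ (DeVore and Lorentz, 1993). Here the projections act on every unit interval. Taking the Hilbert tensor power gives
$$\sum_{j\in\mathbb N_0^d}4^{s|j|}\|\Delta_jf\|_2^2\le C\|f\|_{\mathcal H}^2. \tag{14}$$
Since $\|\Delta_jf\|_\infty\le C2^{|j|/2}\|\Delta_jf\|_2$, the series $\sum_j\Delta_jf$ converges absolutely and uniformly. Its partial sums $P_{(J,\dots,J)}f$ converge pointwise to the continuous function $f$. The expansion can therefore be evaluated at every point.

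## Appendix C. Omitted proofs

### C.1. Proofs for the radial basis function arguments

**Proof of Lemma 8** Let $\chi$ be the autocorrelation of a smooth odd function supported in $[-1/2,1/2]$ with unit $L^2$ norm. Then $\chi$ is supported in $[-1,1]$, $|\chi|\le\chi(0)=1$, $\hat\chi\ge0$ and $\hat\chi(0)=0$.

Let $u$ be uniform on the simplex $\{u\ge0:\sum_lu_l=1\}$, and let $e$ be independent and uniform on the union of its edges. Define
$$j=J\big((1-\eta)e+\eta u\big),\qquad g(z)=\mathbb E\prod_l\chi(2^{j_l}z_l).$$
The vector $(j_1,\dots,j_{d-1})$ has density at most $C_\eta J^{1-d}$.

Put $\psi(t)=\hat\chi(t)(1+|t|)^{2s}$. This function is bounded, and $\int_{\mathbb R}\psi(2^{-r}t)\,dr\le C$ for all $t$. Since $2^{-J}w(\xi)\le\prod_l(1+2^{-j_l}|\xi_l|)$,
$$\hat g(\xi)\big(1+4^{-sJ}w(\xi)^{2s}\big)\le2^{1-J}\,\mathbb E\prod_l\psi(2^{-j_l}\xi_l)\le C_\eta2^{-J}J^{1-d}.$$
This is (4).

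The function $g$ vanishes outside $[-1,1]^d$. Inside, $|g(z)|\le\mathbb P(j\le\alpha(z))$, where the inequality between vectors is coordinatewise. On that event each $j_l$ lies in $[\alpha_l-E,\alpha_l]$. This gives the first bound in (5).

The second bound follows by conditioning on $u$ and applying
$$\mathbb P(e\le a)\le\frac{(\sum_la_l-1)_+}{d-1}\qquad(a\in\mathbb R^d) \tag{15}$$
to $a=(\alpha/J-\eta u)/(1-\eta)$.

To prove (15), we may assume that $a\in[0,1]^d$ and $\sum_la_l\ge1$. On this polytope,
$$\mathbb P(e\le a)=\binom d2^{-1}\sum_{l<l'}(a_l+a_{l'}-1)_+$$
is convex, while the right side of (15) is affine. The vertices of the polytope are the nonzero vectors in $\{0,1\}^d$. At a vertex with $i$ ones, the left side equals $i(i-1)/(d(d-1))\le(i-1)/(d-1)$. ∎

### C.2. Proofs for the geometric arguments

**Proof of Lemma 10** We use random priorities, in the spirit of the random ordering in Radhakrishnan (1997).

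The series $\sum_i(1+i)^{d-1}2^{-i/30}$ converges. Hence for each $a$ there is $i_a\ge0$ such that the number $\delta_a$ of neighbours $b$ with $D(z_a,z_b)=i_a$ satisfies
$$\delta_a\ge1,\qquad A_a\le C\delta_a2^{i_a/30}.$$
Draw independent marks with $\mathbb P(\kappa=i)=2^{-i}$. Let $n_a$ count those of the $\delta_a$ neighbours whose mark is strictly larger than $\kappa(a)$. Put $Y_a=1+2^{i_a/10}n_a$.

Given $\kappa(a)=i$, the variable $n_a$ is binomial with parameters $\delta_a$ and $2^{-i}$. So the conditional mean of $1/(1+n_a)$ is at most $2^i/\delta_a$. Jensen's inequality gives $\mathbb E\log(1+n_a)\ge\log\delta_a-C$. Moreover, $\mathbb P(n_a\ge1)\ge\sum_{i\ge1}4^{-i}=1/3$, and
$$Y_a\ge\tfrac12(1+n_a)\,2^{(i_a/10)\mathbf 1\{n_a\ge1\}}.$$
It follows that $\mathbb E\log Y_a\ge\log A_a-C$. Since $\mathbb E\kappa=2$, some realization of the marks satisfies
$$\prod_aA_a\le C^ve^{-\sum_a\kappa(a)}\prod_aY_a. \tag{16}$$

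Fix these marks and grow the tree from $o$. Whenever a vertex is listed, make its neighbours outside the current tree its children. Choose the next vertex to list by the rule defining $\prec$.

When $a$ is listed, a neighbour with a larger mark cannot be waiting in the tree. It has therefore been listed already, or it becomes a child of $a$. Thus
$$Y_a\le\Big(1+\sum_{b\prec a}\omega(z_b,z_a)\Big)\prod_{b:\,\bar b=a}\big(1+\omega(z_a,z_b)\big).$$
Multiply over $a$, use $\omega\ge1$ on tree edges, and insert the result in (16). ∎

**Proof of Lemma 11** We first show that all $x,x',x''\in Q$ satisfy
$$\int_Q\omega(x,y)^2\,\omega(x',y)^2\,2^{D(x'',y)/10}\,dy\le C2^{-J}(1+D(x,x'))^{d-1}. \tag{17}$$
The integrand is supported on intersections of a box containing $x$ and a box containing $x'$, with shapes $j,j'$ satisfying $|j|=|j'|=J$. Put $i=\min(j,j')$ and $u=J-|i|$. A nonempty intersection requires $i\le h(x,x')$, and it is a dyadic box of volume $2^{-J-u}$. For given $u$, there are at most $(1+u+D(x,x'))^{d-1}(1+u)^{2d}$ such pairs $j,j'$.

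Let $y$ be uniform in one of these intersections and let $z$ be fixed. Then $D(z,y)$ is stochastically bounded by $u$ plus $d$ independent geometric variables with tails $2^{-t}$. Hence $\mathbb E\,2^{D(z,y)/2}\le C2^{u/2}$. By Hölder's inequality, the average of the integrand over the box is at most $C2^{u/2}$. Summing over $u$ proves (17).

Now let $z_1,\dots,z_i$, with $i\le J$, be points satisfying $\sum_{b\ne a}D(z_a,z_b)\le r$ for every $a$. Since $d\ge3$, we have $(1+D)^{(d-1)/2}\le CJ^{(d-3)/2}(1+D)$. For any $a,o\le i$, Minkowski's inequality and (17) give
$$\begin{aligned}\int_Q\omega(z_a,y)^2\Big(\sum_{b\le i}\omega(z_b,y)\Big)^22^{D(z_o,y)/10}\,dy&\le C2^{-J}J^{d-3}\Big(\sum_{b\le i}\big(1+D(z_a,z_b)\big)\Big)^2\\&\le C2^{-J}J^{d-1}(1+r/J)^2.\end{aligned} \tag{18}$$
The term $b=a$ is included, with $D(z_a,z_a)=(d-1)J$.

Consider the part of $\mathcal C_v$ where $R$ equals the integer $r$. For each configuration choose a root $o$ attaining the maximum in the definition of $R$. Then
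$$1=2^{-r/10}\prod_{a\ne o}2^{D(z_o,z_a)/10}.$$
Insert this identity and the square of the bound in Lemma 10. Bound the result by its sum over all marked spanning trees. There are at most $4^v$ rooted plane trees, each has $v!$ labellings, and the sum of $e^{-2\sum_a\kappa(a)}$ over all markings is at most one.

For a fixed marked tree, the order $\prec$ does not depend on the positions. The constraint $R\le r$ passes to every subconfiguration. We can therefore integrate in reverse order, using (18) for each vertex other than the root. This gives
$$\frac1{v!}\int_{\mathcal C_v}(1+R/J)^J\prod_aA_a^2\,dz\le C^v\big(2^{-J}J^{d-1}\big)^{v-1}\sum_{r\ge0}2^{-r/10}(1+r/J)^{3J}.$$
The last sum is at most $e^{CJ}$, because $1+r/J\le100\,e^{r/(100J)}$. ∎

### C.3. Proofs for the spectral arguments

We specify the deletion rule used in Proposition 12. A deletion can make another position deletable only if that position borders the resulting gap. Indeed, deleting a repeated letter can only leave the next position as the sole occurrence of that letter. Deleting a sole occurrence can only make its two neighbours a repeated pair.

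Scan the original positions $1,\dots,q$ in order. If the current position is present and deletable, delete it. Then keep deleting a position bordering this gap as long as one is deletable, preferring the left one. Afterwards resume the scan. By the observation above, no surviving position that has been scanned is deletable when the scan resumes. The final word therefore has no deletable position.

Record each advance of the scan. For each deletion, record its type and whether it occurred at the scanned position or on the left or right of the gap. The record has at most $2q$ symbols from a fixed alphabet, and it determines the positions and order of all deletions. Each deletion is undone by inserting a copy of the next letter or a new letter. So the record and the final word determine $\sigma$, and each final word has at most $C^q$ preimages.

### C.4. Proofs for the functional analytic arguments

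**Proof of Lemma 13** Use the rescaling and the integer $J_0$ from the proof of Proposition 6. The copies of $V_{J_0-1}$ on the $\gamma^{-d}$ cubes have total dimension less than $n$. By (14), they approximate the unit ball of $\mathcal H_\gamma$ with squared error at most $C\tau$. Hence $\lambda_n\le C\tau$.

For the lower bound, let
$$\Lambda=\{\xi\in2\pi\mathbb Z^d:w(\gamma\xi)\le C_2\tau^{-1/(2s)}\}.$$
Comparison with the volume gives $|\Lambda|\ge cC_2n$, which exceeds $n$ for large $C_2$. Fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on $\Omega$, and consider
$$f(x)=\zeta(x)\sum_{\xi\in\Lambda}a_\xi e^{i\xi\cdot x}.$$
The inequality $w(\gamma\xi')\le w(\gamma\xi)w(\xi'-\xi)$ and the rapid decay of $\hat\zeta$ give $\|f\|_\gamma^2\le C\tau^{-1}|a|^2$. By orthogonality on $\Omega$, $\|f\|_\rho^2\ge c_\rho|a|^2$. The min-max principle yields $\lambda_{n+1}\ge c\tau$. ∎
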